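\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{frontmatter}

\title{Optimal Degree Distributions of Sparse Tree-Like Hopfield Networks in Which Each Neuron Sends as Many Synapses as It Receives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The long-time mean overlap of a sparse asymmetric Hopfield network is maximized over all locally tree-like wirings in which the in-degree and out-degree of each neuron agree. The dynamics is synchronous at zero temperature, and the number of patterns grows at a fixed ratio $\alpha$ to the allowed mean degree. We prove that the delta function is the optimal degree distribution exactly when $\alpha\le\alpha_*\approx0.349$, well below the capacity $2/\pi$ of the regular network. Above $\alpha_*$ the optimum splits continuously into exactly two peaks, and the optimal network is bipartite between hubs and ordinary neurons. The optimal overlap is determined at every load, and every asymptotically optimal network has this structure.
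\end{abstract}

\begin{keyword}
neural networks \sep degree distribution \sep degree correlations \sep extremal problems
\end{keyword}

\end{frontmatter}

The Hopfield model \cite{Hopfield} becomes exactly solvable when its synapses are asymmetric and so sparse that the ancestors of a neuron form a tree. Derrida, Gardner and Zippelius \cite{DGZ} showed in this way that a homogeneous network of large degree retrieves up to $2/\pi$ patterns per connection. Zhang and Chen \cite{ZC} extended the recursion for the overlap to arbitrary in-degree distributions. They concluded that, at a given mean degree, sharper distributions do better and the delta function does best. A generating functional treatment for finite degrees is given in \cite{MC}.

That conclusion concerns networks whose neurons choose their inputs blindly, so that a reliable neuron is heard no more often than an unreliable one. It then follows from Jensen's inequality, as Peixoto \cite{Peixoto} observed for noisy majority networks. The situation changes when well-informed neurons also have many outputs. On undirected scale-free graphs, hubs sustain retrieval under strong noise or heavy load \cite{Torres,KPK}. A one-pattern mean-field study found that assortative wiring helps at high temperature, while disassortative wiring is slightly better at low temperature \cite{FJT}.

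The work closest to ours is that of Peixoto \cite{Peixoto,Peixoto2} on block models of majority networks. He compared a segregated core with a bipartite ``restoration'' architecture, and found a structural transition towards the core under selection for robustness. Out-degrees are free in those models, so a vanishing core can drive the whole network at negligible cost. As far as we know, no exact optimum over all wirings has been obtained when a neuron's outputs are tied to its inputs.

Here we ask which wiring is best if every neuron sends as many synapses as it receives. This is the directed counterpart of the single degree that a neuron has in \cite{Torres,KPK,FJT}. A hub now improves the signal received by its targets, but it pays for each target with a synapse taken from the common budget. We solve this problem for locally tree-like networks, with no assumption on the degree distribution, the degree correlations or the number of layers or blocks.

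Take a directed graph on $N$ neurons with no self-connections or repeated synapses, and write $j\to i$ for a synapse. Call the network \emph{balanced} if the in-degree $k_i$ of each neuron equals its out-degree, and let $\bar k$ be the mean degree. We store $q+1$ independent uniform patterns $\xi^0,\dots,\xi^q\in\{\pm1\}^N$ by the Hebb rule and update in parallel,
\begin{equation}
s_i(t+1)=\sgn\Big(\sum_{j\to i}\sum_{\mu=0}^q\xi_i^\mu\xi_j^\mu s_j(t)\Big),
\end{equation}
with ties broken by fair coins. The initial state is $\xi^0$ with each spin flipped independently with probability $(1-m_0)/2$, where $0<m_0\le1$. The overlap is $m(t)=N^{-1}\sum_i\xi_i^0s_i(t)$, and $\av{\cdot}$ averages over patterns, flips and coins. The \emph{load} $\alpha>0$ fixes the budget
\begin{equation}\label{budget}
\bar k\le q/\alpha .
\end{equation}
A neuron $i$ has \emph{tree ancestry to depth $t$} if distinct directed walks of length $0,\dots,t$ ending at $i$ start at distinct neurons. Let $\delta_t$ be the fraction of neurons without this property. Neglecting loops, as in \cite{DGZ,ZC}, means $\delta_t\to0$.

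Put $F(x)=\sqrt{2/\pi}\int_0^x\exp(-z^2/2)\,dz$. For $0<f\le1/2$, let $(a_f,b_f)$ be the largest solution in $[0,1]^2$ of
\begin{equation}\label{two}
a=F\Big(\frac{b}{\sqrt{2\alpha(1-f)}}\Big),\qquad b=F\Big(\frac{a}{\sqrt{2\alpha f}}\Big),
\end{equation}
and define
\begin{equation}\label{W}
W(\alpha)=\sup_{0<f\le1/2}\big[(1-f)a_f+fb_f\big].
\end{equation}
Eq.~(\ref{two}) describes a bipartite network with a fraction $f$ of hubs. At $f=1/2$ it reduces to the equation $a=F(a/\sqrt\alpha)$ of the regular network. Finally, let
\begin{equation}
w(y)=\frac{F(\sqrt y)}{\sqrt y\,F'(\sqrt y)}=\sum_{n\ge0}\frac{y^n}{(2n+1)!!}.
\end{equation}
Since $w$ increases, the equation $1+y=4/w+5/w^2$ has a unique positive root $y_*$. Set
\begin{equation}
\alpha_*=F(\sqrt{y_*})^2/y_*\approx0.349 .
\end{equation}

\medskip
\noindent\textbf{Theorem.} \emph{Fix $\alpha>0$ and $0<m_0\le1$, and consider balanced networks obeying (\ref{budget}).}

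\emph{(i) There is a constant $C$, depending only on $\alpha$, such that for every such network and all $q,t\ge1$,}
\[
\av{m(t)}\le W(\alpha)+C\big(q^{-1/2}+t^{-1}\big)+\delta_t .
\]

\emph{(ii) There are such networks, indexed by $q$ and $t$, with $\delta_t=0$ and}
\[
\lim_{t\to\infty}\lim_{q\to\infty}\av{m(t)}=W(\alpha).
\]

\emph{(iii) The supremum in (\ref{W}) is attained at a unique $f=f(\alpha)$, which is continuous in $\alpha$. It equals $1/2$ if and only if $\alpha\le\alpha_*$.}

\emph{(iv) Suppose that $q,t\to\infty$, $\delta_t\to0$ and $\av{m(t)}\to W(\alpha)$ along a sequence of such networks. Then $\bar k/q\to1/\alpha$, and the empirical distribution of $k_i/\bar k$ converges weakly to}
\begin{equation}\label{law}
(1-f)\,\delta\Big(x-\frac1{2(1-f)}\Big)+f\,\delta\Big(x-\frac1{2f}\Big),\qquad f=f(\alpha).
\end{equation}
\emph{If $\alpha>\alpha_*$, all but a vanishing fraction of the synapses join neurons belonging to different peaks.}
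\medskip

We begin with a neuron-by-neuron form of the signal-to-noise argument of \cite{DGZ,ZC}. On any network define $m_i(0)=m_0$ and
\begin{equation}\label{rec}
m_i(t+1)=\Big\langle\sgn\Big(\sum_{j\to i}\sigma_j+S_{qk_i}\Big)\Big\rangle ,
\end{equation}
where the $\sigma_j$ are independent signs with means $m_j(t)$, $S_n$ is an independent sum of $n$ fair signs, and $\sgn0=0$.

If $i$ has tree ancestry to depth $t$, then $\av{\xi_i^0s_i(t)}=m_i(t)$. Indeed, in the variables $\sigma_j=\xi_j^0s_j$ the field at $i$ is $\sum_{j\to i}\sigma_j(1+\sum_{\mu\ge1}\eta^\mu_{ij})$, with $\eta_{ij}^\mu=\xi_i^0\xi_i^\mu\xi_j^0\xi_j^\mu$. On the edges of a tree the $\eta$'s are independent fair signs. The inputs $\sigma_j(t-1)$ depend on disjoint subtrees, so they are independent of each other and of the $\eta$'s on the edges entering $i$. The claim follows by induction.

For $k_i>0$, apply the Berry--Esseen theorem to $S_{qk_i}$. Since $F'\le1$ and $\sum_{j\to i}\sigma_j$ has variance at most $k_i$, we obtain
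\begin{equation}\label{gauss}
\Big|m_i(t+1)-F\Big(\frac{\sum_{j\to i}m_j(t)}{\sqrt{qk_i}}\Big)\Big|\le\varepsilon:=\frac{K}{\sqrt q},
\end{equation}
with an absolute constant $K$. For $k_i=0$ we have $m_i(t+1)=0$. The right side of (\ref{rec}) is nondecreasing in each $m_j(t)$ and vanishes when they all do. Hence $m_i(t)\ge0$, it is largest when $m_0=1$, and in that case it is nonincreasing in $t$.

Next we reduce the optimization to two variables. Let $y(u)=F^{-1}(u)^2$, the squared signal-to-noise ratio that a neuron needs to reach overlap $u$. For a Lagrange multiplier $0<\nu<1$ put
\begin{equation}
g(u)=\frac{(u-\nu)_+}{y(u)},\qquad H(u,v)=\frac{u^2g(v)+v^2g(u)}2,\qquad \lambda=\max_{[0,1]^2}H ,
\end{equation}
where $g$ is extended continuously by $g(0)=g(1)=0$. Write $u_*=F(\sqrt{y_*})$, $w_*=w(y_*)$ and $\nu_*=u_*(2w_*-3)/(2w_*-2)$.

\medskip
\noindent\textbf{Lemma 1.} \emph{The function $H$ has exactly one maximizer $(a,b)$ with $a\le b$, and it lies in $(\nu,1)^2$. One has $a=b$ if and only if $\nu\ge\nu_*$. As $\nu$ increases from $\nu_*$ to $1$, this common value increases from $u_*$ to $1$.}
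\medskip

We first deduce the Theorem, and then prove Lemma 1. Given $\nu$, set
\begin{equation}\label{param}
\alpha(\nu)=\frac12\Big(\frac{b^2}{y(a)}+\frac{a^2}{y(b)}\Big),\qquad f=\frac{a^2}{2\alpha(\nu)\,y(b)}.
\end{equation}
Then $f\le1/2$, with equality exactly when $a=b$. The pair $(a,b)$ solves (\ref{two}) at load $\alpha=\alpha(\nu)$, and
\begin{equation}\label{dual}
(1-f)a+fb=\nu+\lambda/\alpha .
\end{equation}
By uniqueness, $(a,b)$ is continuous in $\nu$. On $[\nu_*,1)$ the load $\alpha(\nu)=a^2/y(a)$ decreases from $\alpha_*$ to $0$. As $\nu\to0$ we have $\alpha(\nu)\ge\lambda\ge g(2\nu)/2\to\infty$. Thus every $\alpha\le\alpha_*$ comes from some $\nu\ge\nu_*$, and every $\alpha>\alpha_*$ from some $\nu<\nu_*$. Fix such a $\nu$.

The next lemma explains why longer relay cycles and mixed architectures cannot improve on two layers.

\medskip
\noindent\textbf{Lemma 2.} \emph{If a probability measure $P$ on $[0,1]^2$ has equal marginals, then $\int u^2g(v)\,dP\le\lambda$. Equality holds only for the uniform measure on $\{(a,b),(b,a)\}$.}

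\smallskip
\noindent\emph{Proof.} Let $\hat g(v)=\max_{v'\ge v}g(v')$, which is nonincreasing. Raising $u$ and $v$ to points where these maxima are attained gives $u^2\hat g(v)+v^2\hat g(u)\le2\lambda$. Since $g(a),g(b)>0$, equality forces $\{u,v\}=\{a,b\}$.

Let $\chi$ be the quantile function of the common marginal. By the rearrangement inequality \cite{HLP}, the mean of a product of two variables with given laws is largest when they are similarly ordered. Therefore
\[
\int u^2g(v)\,dP\le\int_0^1\chi(x)^2\,\hat g(\chi(1-x))\,dx\le\lambda ,
\]
where the last step averages the integrand at $x$ and $1-x$. Equality forces the marginal to be uniform on $\{a,b\}$. If $a\ne b$, then $H(a,a)$ and $H(b,b)$ are less than $\lambda$, so $P$ has no mass on the diagonal. \hfill$\square$
\medskip

To obtain the upper bound, assume $\bar k>0$, the other case being trivial. Run (\ref{rec}) from $m_i(0)=1$, so that $\av{m(t)}\le N^{-1}\sum_im_i(t)+\delta_t$ for every $m_0$. By telescoping there is a time $1\le\tau\le t$ with
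\[
\sum_jk_j\big[m_j(\tau-1)^2-m_j(\tau)^2\big]\le N\bar k/t .
\]
Put $u_i=(m_i(\tau)-\varepsilon)_+$. Eq.~(\ref{gauss}) and the Cauchy--Schwarz inequality give $y(u_i)\le q^{-1}\sum_{j\to i}m_j(\tau-1)^2$. Hence
\begin{equation}\label{local}
u_i-\nu\le\frac{g(u_i)}q\sum_{j\to i}m_j(\tau-1)^2 .
\end{equation}
Let $P$ be the law of $(u_j,u_i)$ for a uniformly chosen synapse $j\to i$. Because the network is balanced, $P$ has equal marginals, and the nonnegative quantity $m_j(\tau-1)^2-u_j^2$ has mean at most $1/t+2\varepsilon$. Summing (\ref{local}) over $i$ gives
\begin{equation}\label{upper}
\av{m(t)}\le\nu+\varepsilon+\delta_t+\frac{\bar k}q\Big[\int u^2g(v)\,dP+\Big(\frac1t+2\varepsilon\Big)\max g\Big].
\end{equation}
By Lemma 2, this proves (i) with $\nu+\lambda/\alpha$ in place of $W(\alpha)$.

For the construction, take any $0<f\le1/2$ and large $q$, and put
\[
\ell_1=\Big\lfloor \frac q{2\alpha(1-f)}\Big\rfloor,\qquad \ell_2=\Big\lfloor \frac q{2\alpha f}\Big\rfloor .
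\]
Finite bipartite graphs with any two prescribed degrees at least $2$ and arbitrarily large girth exist \cite{FLSUW}. Choose one with degrees $2\ell_1,2\ell_2$ and girth greater than $2t$, and orient each component along an Euler circuit. The network is balanced and has $\delta_t=0$. Its mean degree is $2\ell_1\ell_2/(\ell_1+\ell_2)\le q/\alpha$, and the fraction of neurons of degree $\ell_2$ tends to $f$.

By (\ref{gauss}), as $q\to\infty$ the overlaps of the two layers follow the iteration of (\ref{two}) from $(m_0,m_0)$. Two steps act on each coordinate by an increasing, strictly concave map fixing $0$. So there is at most one positive solution, and the iteration converges to $(a_f,b_f)$. The upper bound now gives $W(\alpha)\le\nu+\lambda/\alpha$, and (\ref{dual}) gives equality. This proves (i) and (ii).

Now take a sequence as in (iv), with $f$ given by (\ref{param}). Every inequality leading to the upper bound is asymptotically tight. Thus $\bar k/q\to1/\alpha$, and the total slack in (\ref{local}) is $o(N)$. By compactness, $P$ tends to the extremal measure of Lemma 2.

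Let $i$ be the receiving end of a random synapse, and let $\omega_i$ be the mean of $m_j(\tau-1)^2$ over the inputs of $i$. The convergence of $P$ gives $\omega_i-(a+b-u_i)^2\to0$ in probability. Neuron $i$ is chosen with probability $k_i/(N\bar k)$, so the bound on the slack gives $g(u_i)\omega_i-(q/k_i)(u_i-\nu)\to0$ in probability. Hence
\[
\frac q{k_i}-\frac{(a+b-u_i)^2}{y(u_i)}\to0\qquad\text{in probability}.
\]
By (\ref{param}), $k_i/\bar k$ is therefore close to $1/(2(1-f))$ when $u_i$ is close to $a$, and close to $1/(2f)$ when $u_i$ is close to $b$.

If $a<b$, each of these two classes receives half of the synapses in the limit. They thus contain $(1-f)N+o(N)$ and $fN+o(N)$ neurons, which accounts for almost all neurons. Both ends of a random synapse have the same law, so the limit of $P$ shows that almost every synapse joins the two classes. If $a=b$, the same count gives one class of $N-o(N)$ neurons. This proves (iv).

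Any maximizer in (\ref{W}) yields, by the construction, a sequence to which (iv) applies. Since (\ref{law}) determines $f$, the maximizer is unique. It equals $1/2$ exactly when $\alpha\le\alpha_*$, by our choice of $\nu$. If loads converge to $\alpha$, their multipliers stay in a compact subset of $(0,1)$, and every limit point is a multiplier for $\alpha$. This gives continuity and proves (iii).

\medskip
\noindent\emph{Proof of Lemma 1.} If $g(u)=0<g(v)$, then $H(u,v)\le g(v)/2$. This value is exceeded by $H(u',v)$ for $u'$ just below $1$, because $g(u')/(1-u')\to\infty$. So all maximizers are stationary points in $(\nu,1)^2$.

On $\nu<u<1$ write $D=u\,d/du$, $y=y(u)$ and $w=w(y)$. Then $Dy=2yw$ and $2y\,\partial_yw=1+(y-1)w$. Define
\begin{gather*}
r=\frac u{u-\nu},\qquad z=r-1,\qquad R=w-\frac r2,\qquad A=\frac{g(u)}{u^2},\\
U=Dw=w+(y-1)w^2=y\,\partial_y(w^2),\qquad X=\frac{rz}2 .
\end{gather*}
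Since $Dr=-rz$, we have $Q:=DR=U+X>0$ and $DA=-2(1+R)A$. The variable $R$ increases from $-\infty$ to $\infty$, so it can serve as a coordinate. For $R>0$ define $\psi(R)>-R$ by
\begin{equation}\label{psi}
Q=2(1+R)(R+\psi).
\end{equation}
Then $D^2A=4(1+R)(1-\psi)A$. Primes on $\psi$ denote derivatives in $R$.

As $2H=u^2v^2[A(u)+A(v)]$, stationarity means $A(v)=R(u)A(u)$ and $A(u)=R(v)A(v)$. So the two values of $R$ are positive and reciprocal, and $(1+R)A$ is the same at both points. The only diagonal stationary point has $R=1$. An off-diagonal one is determined, up to exchange, by a zero $R>1$ of
\[
\Delta(R)=B(R)-B(1/R),\qquad B=\ln[(1+R)A].
\]
From $R\,dB/dR=R/(1+R)-R/(R+\psi)$ we obtain
\begin{equation}\label{Delta}
R\Delta'(R)=\frac{\Pi(R)-1}{[R+\psi(R)]\,[1/R+\psi(1/R)]},\qquad \Pi(R)=\psi(R)\psi(1/R).
\end{equation}

At $R=1$ we have $r=2w-2$, and hence
\[
4[\psi(1)-1]=(1+y)w^2-4w-5 .
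\]
The point $u$ where $R=1$ increases with $\nu$. It equals $u_*$ at $\nu=\nu_*$ and tends to $1$ as $\nu\to1$. Thus $\psi(1)<1$ for $\nu<\nu_*$, and $\psi(1)=1$ for $\nu=\nu_*$.

We need a few numerical values. Summing the series gives
\[
2.08389<w(2.07)<2.08390,\qquad 2.08779<w(2.075)<2.08780 .
\]
Consequently $2.07<y_*<2.075$, $2.08<w_*<2.0878$, $u_*<0.8504$ and $0<\nu_*<0.46$. We also use $w(1)<1.5$, $w(2.5)<3$ and $w(3.1)>3.05$. At $y=1,2,2.5,3$ the value of $F(\sqrt y)$ exceeds $0.68$, $0.84$, $0.88$, $0.916$ respectively.

For $\nu\le\nu_*$ we establish four properties.
\begin{itemize}
\item[(a)] If $c_0,c_1\ge0$ and $c_0+c_1\le1$, then $E=2(1+R)(\psi-c_0-c_1R)$ is a strictly convex function of $y^3$ on $\{R>0\}$.
\item[(b)] $\psi(R)\le R$ for $1\le R\le2$.
\item[(c)] $\psi'(R)>0$ for $R\ge1$.
\item[(d)] $\psi'(R)<0$ if $0<R\le1/2$ and $\psi(R)\le R$.
\end{itemize}

For (a) it suffices to show $LE>0$, where $L=y\partial_y^2-2\partial_y$. Note that $Ly^n=n(n-3)y^{n-1}$. Up to an additive constant,
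\[
E=\big[y\,\partial_y(w^2)-2(1+c_1)w^2-2c_0w\big]+2(1+c_1)zw+\big(c_0+\tfrac12\big)z-\tfrac12c_1z^2 .
\]
Let $w_n$ and $d_n\ge w_n$ be the Taylor coefficients of $w$ and $w^2$. In particular $d_1=2/3$, $d_2=11/45$ and $d_5>0.00216$. The bracket has coefficients $(n-2-2c_1)d_n-2c_0w_n$, which are nonpositive for $n\le2$ and at least $(n-4)d_n$ for $n\ge4$. So every term of $L$ applied to the bracket is nonnegative. The terms $n=1,5$ alone contribute at least $(1+c_1)(4/3+0.0108y^4)$.

For the other terms put $\theta=-\partial_yz=z(1+z)/(2yw)$. Differentiation gives
\begin{align*}
Lz&=\theta\Big[\frac rw+\frac{y+5}2\Big]>0,\qquad
L(zw)=zLw+\theta\Big[z+\frac{(7-y)w}2\Big],\\
\tfrac12L(z^2)&=\theta z\Big[\frac{3r}{2w}+\frac{y+5}2\Big]\le\theta z\,\frac{y+11}2,
\end{align*}
where the last step uses $r<2w$. Also $Lw\ge-2/3-2y/15$, $w\ge1+y/3$ and $c_1\le(1+c_1)/2$. Together these give
\begin{equation}\label{LE}
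\frac{LE}{1+c_1}\ge\frac43+0.0108y^4-z\Big(\frac43+\frac{4y}{15}\Big)+\frac{z(1+z)}{2y}\Big(7-y-\frac{3z}4\Big).
\end{equation}
For $y\le1$ we have $z<2w-1<2$, and for $y\ge1$ we have $z\le0.46/(u-0.46)$. There are three ranges.
\begin{itemize}
\item If $y\le2$, then $z<2.1$, and the right side of (\ref{LE}) is at least $4/3-1.02z+0.85z^2>0$.
\item If $2\le y\le3$, then $z<4/3$, and it is at least $1.5-1.64z+0.5z^2>0$.
\item If $y\ge3$, then $z<1.01$, and its first three terms total at least $0.0108y^4-0.27y-0.014>0$. The last term is nonnegative for $y\le6$. For $y>6$ it exceeds $-1.02$, while the first three total more than $12$.
\end{itemize}
This proves (a).

For (b), apply (a) with $(c_0,c_1)=(0,1)$. As $\psi(1)\le1$, it is enough to check $R=2$, where $w=2+r/2$. If $r>2.1$ there, then $y>2.5$, so $u>0.88$ and $r<0.88/0.42<2.1$, a contradiction. Hence $r\le2.1$, $w\le3.05$ and $y<3.1$. This gives $Q\le3.05+2.1\cdot3.05^2+1.155<24$, that is, $\psi(2)<2$.

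For (c) and (d), put $p=1+R$. Differentiating (\ref{psi}) gives $2pQ\psi'=DQ-2pQ-Q^2/p=:G$, where
\begin{equation}\label{G}
G=\frac{2U^2}w+(2w-1)U+2w^2(w-1)-(2r-1)X-2pQ-\frac{Q^2}p .
\end{equation}
We use the bounds
\begin{equation}\label{U}
(w-1)(3w-1)\le U\le w(w-1)(3w-1).
\end{equation}
The first holds coefficientwise, since $nd_n\ge3d_n-4w_n$ for $n\ge1$. The second follows from $y\le3(w-1)$.

Let $R\ge1$. Then $r$ is at most its value at $R=1$, so $z\le2w_*-3<1.18$. Moreover $w\ge(3+z)/2$, $p=w+(1-z)/2\ge2$ and $w/p\le1.045$. Regard $U$ and $X$ in (\ref{G}) as free variables, with $Q=U+X$ and $w,r,p$ fixed. At the true value of $X$, and for any $U$ obeying the lower bound in (\ref{U}), we have $U/w\ge7/6$ and
\[
\frac{\partial G}{\partial U}=2U\Big(\frac2w-\frac1p\Big)-\frac{2X}p-2+z\ge2.2-1.09z-2+z>0 .
\]
So $G$ does not increase when we lower $U$ to $(w-1)(3w-1)$ and then raise $X$ to $z(w-1)$. This yields
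\[
\frac G{w-1}\ge(w-1)M-(3w-2)+(2w-3-z)(w+z),
\]
where
\begin{align*}
M&=\frac{2(3w-1)^2}w-\frac{(3w-1+z)^2}p\\
&=9p+\frac2w-12-6(z-1)-\frac{25(z-1)^2}{4p}\ \ge\ 18.95-12-1.19>5 .
\end{align*}
Since $5(w-1)\ge3w-2$ and $2w-3-z\ge0$, (c) follows.

In the situation of (d) we have $Q\le4Rp\le2p\le3$, so $2pQ+Q^2/p\ge2Q+Q^2$. Also $r\ge2w-1$, so $X\ge(2w-1)(w-1)$, which forces $w<2$. Therefore
\[
G\le U\Big[\Big(\frac2w-1\Big)U+2w-3-2X\Big]+\big[2w^2(w-1)-(2r+1)X\big].
\]
The second bracket is negative because $(4w-1)(2w-1)>2w^2$. By (\ref{U}), the first is at most $2w-3-3w(w-1)^2<0$. This proves (d).

We can now count stationary points. At $\nu=\nu_*$, (b) and (c) give $\gamma:=\psi'(1)\in(0,1]$. With $(c_0,c_1)=(1-\gamma,\gamma)$ the function $E$ has a double zero at $R=1$. So (a) gives
\[
\psi(R)>1-\gamma+\gamma R\qquad(R>0,\ R\ne1).
\]
Increasing $\nu$ at fixed $u$ lowers $R$ and raises $\psi$, so this inequality persists for $\nu>\nu_*$ with the same $\gamma$. For $R>1$ it gives
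\[
\Pi(R)>(1-\gamma+\gamma R)(1-\gamma+\gamma/R)\ge1 .
\]
By (\ref{Delta}) and $\Delta(1)=0$, there is no off-diagonal stationary point. This settles the case $\nu\ge\nu_*$.

Let $\nu<\nu_*$. Then $D^2A>0$ at $R=1$, so $H$ increases on leaving the diagonal stationary point with $uv$ fixed. Every maximizer is therefore off the diagonal.

Suppose $\Pi(R)=1$ for some $R>1$, and put $\rho=1/R$. Since $\psi(R)>-R$ and $\psi(\rho)>-\rho$, both values are positive. We claim that
\begin{equation}\label{cross}
R\,\Pi'(R)=\frac{R\psi'(R)}{\psi(R)}-\frac{\rho\,\psi'(\rho)}{\psi(\rho)}>0 .
\end{equation}
The first term is positive by (c). There are three cases.
\begin{itemize}
\item If $\psi(\rho)<\rho$, then $\psi(R)>R$. So $R>2$ by (b), and $\psi'(\rho)<0$ by (d).
\item If $\psi(\rho)>1$, use (a) with $(c_0,c_1)=(1,0)$. The function $E$ is positive at $\rho$ and negative at $1$, so it has negative slope at $\rho$. Hence $\psi'(\rho)<0$.
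\item If $\rho\le\psi(\rho)\le1$, let $c_0+c_1x$ be the line that agrees with $\psi$ at $x=\rho$ and $x=R$. Then $c_0,c_1\ge0$ and $(c_0+c_1)^2\le(c_0+c_1R)(c_0+c_1\rho)=1$. By (a), $\psi'(\rho)<c_1<\psi'(R)$. Therefore
\[
R\,\Pi'(R)>\frac{c_1R}{c_0+c_1R}-\frac{c_1\rho}{c_0+c_1\rho}\ge0 .
\]
\end{itemize}
This proves (\ref{cross}), so $\Pi-1$ has at most one zero in $(1,\infty)$. By Rolle's theorem and $\Delta(1)=0$, the same is true of $\Delta$. The maximizer with $a<b$ is unique. \hfill$\square$
\medskip

As an illustration, Table~\ref{tab} compares the regular network with the optimum. At $\alpha=2/\pi$ the regular network has just lost its memory. With the same number of synapses, the optimal network makes about $6\%$ of its neurons hubs and keeps an overlap of about $0.65$.

\begin{table}[h]
\caption{Rounded numerical solutions of (\ref{two}) and (\ref{W}). They are not used in the proofs.}\label{tab}
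\centering
\begin{tabular}{lccccc}
\hline
load $\alpha$ & $\alpha_*$ & $0.4$ & $0.5$ & $2/\pi$ & $1$\\
\hline
overlap of the regular network & 0.85 & 0.79 & 0.62 & 0 & 0\\
optimal overlap $W(\alpha)$ & 0.85 & 0.80 & 0.72 & 0.65 & 0.53\\
optimal fraction $f(\alpha)$ & 0.50 & 0.23 & 0.11 & 0.06 & 0.02\\
\hline
\end{tabular}
\end{table}

The Theorem also fixes how much hubs can achieve at very large load. Letting $f\to0$ in (\ref{two}) gives $W(\alpha)\ge F(1/\sqrt{2\alpha})$. Conversely, $F(x)\le x\sqrt{2/\pi}$ gives $(1-f)a_f\le(\pi\alpha)^{-1/2}$ and $fb_f\le(\pi\alpha)^{-1}$. Hence
\begin{equation}
W(\alpha)=\frac1{\sqrt{\pi\alpha}}+O(\alpha^{-1})\qquad(\alpha\to\infty).
\end{equation}

To sum up, among balanced tree-like networks at zero temperature with many stored patterns, the delta function favoured in \cite{ZC} remains optimal for long-time retrieval exactly up to the load $\alpha_*$. Beyond that load the optimal network has two degrees and is completely disassortative. Any other limiting degree distribution, including every power law, falls short of the optimum however the synapses are arranged. The proof relies on tree ancestry. It does not cover networks with many reciprocal synapses or short loops, or times beyond the depth of the ancestor trees. The optimum in those cases, and at positive temperature, is not determined here.

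\end{document}
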